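# The Oracle Complexity of Minimizing a Sum of Quasi-convex Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental subgradient methods reach a global minimizer of a sum of quasi-convex functions when the components share a minimizer, and may fail otherwise. In this paper, we study the cost of global minimization without this homogeneous assumption. For $m$ Lipschitz components in $n$ variables, we find an explicit rational number $\alpha(n,m)$ such that $\varepsilon^{-\alpha(n,m)+o(1)}$ evaluations of values and quasi-subgradients are necessary and sufficient for accuracy $\varepsilon$, with or without randomization. The exponent is $m-1$ if $3m\le n+5$. It is $(n+1)/2$ if $m\ge n+1$, and then the deterministic complexity has the exact order $m\varepsilon^{-(n+1)/2}$. In between, it is strictly smaller than both of these numbers and is given by a linear recursion; for example, $\alpha(3,3)=11/6$ and $\alpha(6,4)=53/18$. In this intermediate range only, the upper bound uses a constraint qualification at one minimizer. It is attained by running many center-of-gravity methods that share their queries.

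## 1 Introduction

Many models in economics and management science lead to the problem
$$\min\ f(x):=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in X,\tag{1.1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is quasi-convex and $X$ is compact and convex. Examples are the sum of ratios problem and the minimization of the total violation of a system of quasi-convex inequalities.

For convex components, incremental subgradient methods are classical [14], and tight complexity bounds are available [24]. For a single quasi-convex function, subgradient methods and their rates were studied in [7, 10, 11]. A sum of quasi-convex functions, however, may have many local minima. Hu, Yu and Yang [8] proved that their incremental methods solve (1.1) globally when the components have a common minimizer, and showed by an example that these methods need this assumption. It excludes every problem in which the components conflict.

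Two general approaches remain when it is dropped. One may treat $f$ as an arbitrary Lipschitz function and evaluate it at $O(\varepsilon^{-n})$ points [15]. Or one may search the space of component values, as is done in fractional, low-rank and multiobjective optimization [5, 13, 17, 22]; a grid in that space gives $O(\varepsilon^{-(m-1)})$ quasi-convex subproblems. To the best of our knowledge, no exponent better than $\min\{n,m-1\}$ has been published for (1.1), and the optimal exponent was not known.

The aim of this paper is to find it. For $n\ge1$ and $m\ge2$, put
$$j:=m-2,\qquad d:=n-m+1,\qquad q:=j-\frac d2=\frac{3m-n-5}{2}.$$
When $q>0$, define
$$\theta_l:=q-l\quad(l\le0),\qquad 4\theta_l=\theta_{l-\lfloor q\rfloor}+\theta_{l-\lceil q\rceil}\quad(l\ge1).\tag{1.2}$$
The exponent is
$$\alpha(n,m):=\begin{cases}m-1,&3m\le n+5,\\ m-1-\theta_{m-2},&(n+5)/3<m\le n,\\ (n+1)/2,&m\ge n+1.\end{cases}\tag{1.3}$$

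**Table 1.** Values of $\alpha(n,m)$, with the intermediate range in bold.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m\ge7$ |
|---|---|---|---|---|---|---|
| $n=2$ | 1 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 |
| $n=3$ | 1 | **11/6** | 2 | 2 | 2 | 2 |
| $n=4$ | 1 | 2 | **19/8** | 5/2 | 5/2 | 5/2 |
| $n=5$ | 1 | 2 | **11/4** | **23/8** | 3 | 3 |
| $n=6$ | 1 | 2 | **53/18** | **13/4** | **27/8** | 7/2 |

We prove the lower bound for every $(n,m)$ and every randomized method. In the two outer ranges, we match it for all Lipschitz quasi-convex components. In the intermediate range, we match it when, near one interior minimizer, any $m-1$ components have a common descent direction. Our hard instances have this property, so the exponent is exact for that class. Only oracle calls are counted throughout.

Several earlier ideas are used. The method for many components is of the type of Kelley [9] and Piyavskii [19]. Its analysis counts caps, as in the approximation of convex bodies by Dudley [4] and by Bronshtein and Ivanov [3]. The method for the intermediate range uses nets of Macbeath regions and ellipsoids, which are familiar from polytope approximation [1, 2]. We bound the size of these nets by applying Minty's parametrization [12] at all scales. The hard instances are built digit by digit, in the spirit of Whitney's example [23], and the allocation of digits follows a classical rule of preemptive scheduling [18].

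Section 2 fixes the oracle model and collects auxiliary facts. Section 3 states the main theorem and proves the upper bounds. The lower bounds occupy section 4, and section 5 gives two applications.

## 2 Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $a_+:=\max\{a,0\}$. Unless stated otherwise, $X=B(0,1)$. The optimal value of (1.1) is $f^*$, and an *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le f^*+m\varepsilon$.

The quasi-subdifferential of a quasi-convex function $h$ is
$$\partial h(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }h(y)<h(x)\}.$$
A *query* $(i,x)$ returns $f_i(x)$ and a unit vector in $\partial f_i(x)$. This is the information used by a subiteration in [8]. The *deterministic complexity* of a class is the least $T$ such that some method finds an $\varepsilon$-solution with at most $T$ queries, for every instance and every admissible choice of the unit vectors. The *randomized complexity* is defined likewise, with success probability at least $2/3$.

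The first lemma is a form of [11, Proposition 2.1].

**Lemma 2.1.** *Let $h$ be quasi-convex and 1-Lipschitz, and let $g\in\partial h(v)$ be a unit vector. Then*
$$h(y)\ge h(v)-\langle g,v-y\rangle_+\quad\text{for all }y.\tag{2.1}$$

*Proof.* If $h(y)<h(v)$, then $h<h(v)$ on the open ball of radius $h(v)-h(y)$ about $y$. Hence $\langle g,v-y\rangle\ge h(v)-h(y)$. ∎

The next lemma produces quasi-convex functions from families of convex ones.

**Lemma 2.2.** *Let $\Phi(s;y)$ be convex and $L$-Lipschitz in $y$, and $\frac12$-Lipschitz in $s\in\mathbb R$. Let $h(y)$ be the unique root of $s=\Phi(s;y)$. Then $h$ is quasi-convex and $2L$-Lipschitz, and every subgradient of $\Phi(h(y);\cdot)$ at $y$ belongs to $\partial h(y)$.*

*Proof.* The function $s\mapsto s-\Phi(s;y)$ increases with slope at least $\frac12$. This gives the Lipschitz bound and the identity $\{h<s\}=\{\Phi(s;\cdot)<s\}$, from which the other claims follow. ∎

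We also need the existence and basic properties of self-concordant barriers.

**Lemma 2.3** ([16, Chapter 2]). *For every convex body $O\subset\mathbb R^n$ there is a smooth convex function $b$ on $\operatorname{int}O$, with positive definite Hessian $H(x)$, such that the norms $\|v\|_x:=\langle H(x)v,v\rangle^{1/2}$ have the following properties. The constant $C$ depends only on $n$.*

(i) *If $\|y-x\|_x\le1$, then $y\in O$. If $\|y-x\|_x\le\frac12$, then $\frac14H(x)\preceq H(y)\preceq4H(x)$.*

(ii) *$|\langle\nabla b(x),v\rangle|\le C\|v\|_x$ for all $v$.*

(iii) *If $x\pm v\in O$, then $\|v\|_x\le C$.*

The last lemma explains the recursion (1.2).

**Lemma 2.4.** *Let $q>0$ and $r_l:=\theta_{l-1}-\theta_l$.*

(i) *All $\theta_l$ are positive, $r_l=1$ for $l\le0$, and $\frac12\ge r_1\ge r_2\ge\dots>0$. Moreover, $4r_l=r_{l-\lfloor q\rfloor}+r_{l-\lceil q\rceil}$ for $l\ge1$.*

(ii) *For any $s_1,\dots,s_j\in[0,1]$,*
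$$V:=\min_{0\le\sigma\le1}\Big[q\sigma+\sum_{l=1}^j\min\{(s_l-\sigma)_+,\,1-s_l\}\Big]\le q-\theta_j.$$

*Proof.* (i) For $q=\frac12$ the recursion reads $3\theta_l=\theta_{l-1}$. Thus, in every case, it expresses a term as a positive combination of earlier terms. It also holds at $l=0$. Hence $r_l$ satisfies it for $l\ge1$, and $r_{l-1}-r_l$ satisfies it for $l\ge2$. Since $r_1\in\{\frac12,\frac13\}$, the claims follow by induction.

(ii) Assume $s_1\le\dots\le s_j$, and put $s_l:=0$ for $l\le0$. Fix $k\in\{0,\dots,j\}$ and take $\sigma=s_{k-\lceil q\rceil+1}$. Bound the $l$th minimum by its first entry if $l\le k$, and by its second entry otherwise. This gives
$$V\le\frac12\sum_{l=k-\lfloor q\rfloor+1}^ks_l+\frac12\sum_{l=k-\lceil q\rceil+1}^ks_l+\sum_{l=k+1}^j(1-s_l).\tag{2.2}$$
Put $U_k:=q-V+\sum_{k<l\le j}(1-s_l)$ for all integers $k\le j$. The case $k=0$ of (2.2) shows that $U_k\ge q-k=\theta_k$ for $k\le0$. For $k\ge1$, (2.2) is equivalent to $4U_k\ge U_{k-\lfloor q\rfloor}+U_{k-\lceil q\rceil}$. By induction, $q-V=U_j\ge\theta_j$. ∎

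For $q>0$ and $m\le n+1$, formula (1.3) can be written as
$$\alpha(n,m)=1+\frac d2+\sum_{l=1}^jr_l.\tag{2.3}$$
In the intermediate range we have $j>\lfloor q\rfloor$, so $r_j<\frac12$. Therefore $\alpha<\min\{m-1,(n+1)/2\}$ there.

## 3 Cutting plane methods and complexity analysis

The first assumption below is made throughout. The second is used only where it is stated.

**Assumption 1.** Each $f_i$ is quasi-convex and 1-Lipschitz on $\mathbb R^n$.

**Assumption 2.** Let $\tau\in(0,1]$. There are a minimizer $x^*$ with $B(x^*,\tau)\subseteq X$ and unit vectors $e_1,\dots,e_m$ such that
$$f_l(x+\lambda e_i)\le f_l(x)-\tau\lambda$$
whenever $l\ne i$, $\lambda\ge0$ and $x,\,x+\lambda e_i\in B(x^*,\tau)$.

**Remark 3.1.** Assumption 2 is the Mangasarian–Fromovitz condition for each proper subfamily of components. Suppose the $f_i$ are $C^1$ near an interior minimizer. Their gradients there sum to zero, so they have rank at most $m-1$. If the rank equals $m-1$, then any $m-1$ of them are independent, and Assumption 2 holds for some $\tau$. This is the usual rank condition in the theory of Pareto optima [21].

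Our main result is the following.

**Theorem 3.1.** *Fix $n\ge1$ and $m\ge2$, and let $\alpha=\alpha(n,m)$. The following hold as $\varepsilon\to0$.*

(i) *If $3m\le n+5$ or $m\ge n+1$, then the deterministic and randomized complexities under Assumption 1 are $\varepsilon^{-\alpha+o(1)}$.*

(ii) *There is $\tau_0=\tau_0(m)>0$ such that, if $m\le n+1$ and $\tau\in(0,\tau_0]$ is fixed, both complexities under Assumptions 1 and 2 are $\varepsilon^{-\alpha+o(1)}$.*

(iii) *If $m\ge n+1$, the deterministic complexity under Assumption 1 lies between $c\,m\varepsilon^{-(n+1)/2}$ and $C\,m\varepsilon^{-(n+1)/2}$ for $\varepsilon\le c$, where $c,C>0$ depend only on $n$.*

The upper bounds are Theorems 3.2–3.4, and the lower bounds are Theorems 4.1 and 4.2.

**Remark 3.2.** In the intermediate range without Assumption 2, our results place the exponent between $\alpha$ and $\min\{m-1,(n+1)/2\}$. We do not determine it in that case.

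### 3.1 Methods for many or few components

The first method needs neither a stepsize nor the optimal values of the components.

> **Algorithm 1: Componentwise cutting plane method.**
> Choose $x_1\in X$. For $k=1,2,\dots$:
> 1. For $i=1,\dots,m$, query $(i,x_k)$ to obtain $g_{k,i}$, and set $\ell_{k,i}(y):=\max_{l\le k}\,[f_i(x_l)-\langle g_{l,i},x_l-y\rangle_+]$.
> 2. Let $x_{k+1}$ minimize $\sum_i\ell_{k,i}$ over $X$.

**Theorem 3.2.** *Let $n\ge2$. Algorithm 1 satisfies*
$$\min_{k\le K+1}f(x_k)-f^*\le C\,m\,K^{-2/(n+1)},$$
*where $C$ depends only on $n$. Hence $O(m\varepsilon^{-(n+1)/2})$ queries suffice. For $n=1$, a uniform grid gives the same query bound.*

*Proof.* For $k\ge2$, put $a_{k,i}:=f_i(x_k)-\ell_{k-1,i}(x_k)\in[0,4]$. Lemma 2.1 gives $\ell_{k-1,i}\le f_i$, so $f(x_k)-f^*\le\sum_ia_{k,i}$.

Fix $i$ and $\eta\in(0,2]$. We count the indices $k$ with $a_{k,i}>2\eta$. Give each of them the label $\lfloor f_i(x_k)/\eta\rfloor$, and keep those whose labels have a given parity. Order them by decreasing label, and by increasing $k$ within a label. If $k$ precedes $l$, then
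$$\langle g_{k,i},x_k-x_l\rangle>\eta.$$
For different labels this follows from (2.1). For equal labels it follows from
$$f_i(x_l)-2\eta>\ell_{l-1,i}(x_l)\ge f_i(x_k)-\langle g_{k,i},x_k-x_l\rangle_+.$$
Consequently the caps $\{x_k+w:\|w\|\le2,\ \langle g_{k,i},w\rangle\ge2-\eta\}$ are pairwise disjoint. They lie in $B(0,3)$, and each has volume at least $c\eta^{(n+1)/2}$. So there are at most $C\eta^{-(n+1)/2}$ such indices, and
$$\sum_{k=2}^{K+1}a_{k,i}\le\int_0^4\min\{K,Cs^{-(n+1)/2}\}\,ds\le CK^{1-2/(n+1)}.$$
Sum over $i$ and divide by $K$. ∎

For few components, the standard search over component values turns out to be optimal.

**Theorem 3.3.** *For fixed $n$ and $m$, $O(\varepsilon^{-(m-1)}\log(1/\varepsilon))$ queries suffice.*

*Proof.* For each $t\in\varepsilon\mathbb Z^{m-1}$ with $|t_i-f_i(0)|\le3$, run the center-of-gravity method on $X$. At the centroid $z$, cut with a quasi-subgradient of some $f_i$ with $i<m$ and $f_i(z)>t_i$. If there is no such $i$, cut with one of $f_m$. Each cut removes at least a fraction $1/e$ of the volume [6].

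Let $x^*$ be a minimizer, and consider $t$ with $\varepsilon\le t_i-f_i(x^*)\le2\varepsilon$. Cuts of the first kind keep all of $x^*+\frac\varepsilon2(X-x^*)$. Within $O(\log(1/\varepsilon))$ steps, a cut of the second kind must therefore remove a point of this set. At that step $f_m(z)\le f_m(x^*)+\varepsilon$, so $z$ is a $2\varepsilon$-solution. ∎

### 3.2 Shared center-of-gravity method

In this subsection $(n+5)/3<m\le n$, so that $m\ge3$, and Assumption 2 holds. The constants $c,C>0$ depend only on $n$, $m$ and $\tau$. We first suppose that a point $o$ with $\|o-x^*\|\le\tau/16$ is given. Put
$$B_\nu:=B\Big(o,\frac\tau{16}\Big(1+\frac1{\nu+1}\Big)\Big),\qquad\nu=0,1,\dots$$
All queries will lie in $B_0$, and every $B_\nu$ contains $x^*$. Query each $f_i$ at $o$, and subtract constants so that $f_i(o)=0$.

Let $\Lambda(r):=\max\{r,r/\tau\}$. For $s\in\mathbb R$ and $t\in\mathbb R^m$, define
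$$\varphi_i(s;y):=\max_{(v,g)}\big[\langle g,y-v\rangle-\Lambda(s-f_i(v))\big],\qquad\varphi_t(y):=\max_i\varphi_i(t_i;y).$$
Here $v$ ranges over the points at which $f_i$ has been queried so far, and $g$ is the vector returned. The function $\varphi_t$ is convex and 1-Lipschitz. It can only increase as queries are added, it is nonincreasing in $t$, and
$$|\varphi_t-\varphi_{t'}|\le\|t-t'\|_\infty/\tau.\tag{3.1}$$

The method keeps a point $\hat x$ and a number $U\ge f(\hat x)$, initially $o$ and $0$. In phase $\nu$ we set $\eta:=2^{-\nu}$, and call $t\in\eta\mathbb Z^m$ *active* if
$$\min_{B_\nu}\varphi_t\le0\quad\text{and}\quad\sum_it_i\le U-(m+1)\eta.$$
Because of the initial queries, active vectors lie in $[-1,m]^m$. Let $\gamma:=1/(40n^{3/2})$.

> **Algorithm 2: Shared center-of-gravity method.**
> For $\nu=0,\dots,\lceil\log_2(3/\varepsilon)\rceil$, repeat the following *iteration* while some vector is active.
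> 1. List the active vectors. For each of them, let $K_t:=\{y\in B_\nu:\varphi_t(y)\le\eta\}$, let $x_t$ be its centroid, and let $D_t:=(K_t-K_t)/(2n+2)$. These data stay fixed during the iteration.
> 2. For each $i$ and $s\in\eta\mathbb Z$, let $O$ denote the current set $\{y\in B_\nu:\varphi_i(s;y)\le\eta\}$. Call a listed $t$ *pending* if $t_i=s$, $x_t+D_t\subseteq O$, and $f_i(x_t)\le s+\eta$ has not been certified. While some $t$ is pending, perform the following *round*, using the norms of Lemma 2.3 for $O$.
>    - Choose a maximal set of pending vectors, called *representatives*, whose ellipsoids $\{y:\|y-x_t\|_{x_t}\le\gamma\}$ are pairwise disjoint.
>    - For each representative, query $f_i$ at the $2n$ endpoints of the axes of $\{y:\|y-x_t\|_{x_t}\le5\sqrt n\,\gamma\}$. If all $2n$ values are at most $s+\eta$, certify $f_i\le s+\eta$ on the convex hull of these points.
> 3. For each listed $t$ such that $f_i(x_t)\le t_i+\eta$ is certified for all $i$ and $\sum_it_i+m\eta<U$, set $\hat x:=x_t$ and $U:=\sum_it_i+m\eta$.

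The certificates are valid by quasi-convexity. We first prove correctness and bound the number of rounds.

**Lemma 3.1.** *At the end of phase $\nu$, $U<f^*+(2m+1)\eta$. The phase has at most $C(\nu+1)$ iterations, and each iteration has at most $C(\nu+1)$ rounds for each pair $(i,s)$.*

*Proof.* Every query satisfies
$$\langle g,x^*-v\rangle\le\Lambda(r),\qquad r:=f_i(x^*)-f_i(v).$$
For $r<0$ this is Lemma 2.1. For $r/\tau\ge\tau/2$ it follows from $\|x^*-v\|\le\tau/2$. Otherwise, take $l\ne i$ and $\lambda$ slightly larger than $r/\tau$. Then $f_i(x^*+\lambda e_l)<f_i(v)$, so $\langle g,x^*-v\rangle\le\lambda$.

Let $t$ be the vector $(f_i(x^*))_i$ rounded up to $\eta\mathbb Z^m$. We have just shown that $\varphi_t(x^*)\le0$. Since $t$ is inactive at the end of the phase, the bound on $U$ follows.

If $t$ is active and $\varphi_t(y_0)\le0$ with $y_0\in B_\nu$, then $K_t\supseteq y_0+\eta(B_\nu-y_0)$. In particular,
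$$D_t\supseteq B(0,c\eta).\tag{3.2}$$

Consider a round, and a vector $t$ that is pending both before and after it. By maximality and Lemma 2.3(i), $x_t$ is within $5\gamma$ of some representative, in the norm of that representative. So $x_t$ lies in the convex hull of its $2n$ query points. One of these points $v$ must have $f_i(v)>s+\eta$, and
$$\|v-x_t\|_{x_t}\le20\sqrt n\,\gamma=\frac1{2n}.$$
The new set $O$ lies in $\{y:\langle g,y-v\rangle<0\}$, so $a:=\langle g,v-x_t\rangle>0$.

Let $\mathcal M:=(O-x_t)\cap(x_t-O)$ before the round, and let $\Sigma$ be the $(n-1)$-volume of $\mathcal M\cap g^\perp$. Since $\pm2n(v-x_t)\in\mathcal M$, we have $\operatorname{vol}\mathcal M\ge4a\Sigma$. After the round, the corresponding set lies in $\mathcal M\cap\{|\langle g,\cdot\rangle|\le a\}$. This has volume at most $2a\Sigma$, because the central section of a symmetric convex body is the largest. Thus the volume is at least halved. It is at least $\operatorname{vol}D_t$ while $t$ is pending, so (3.2) bounds the number of rounds.

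Finally, suppose $t$ is still active after an iteration. It was not certified for some $i$, so a point $y\in x_t+D_t$ lies outside the new $K_t$. The centroid satisfies $x_t-K_t\subseteq n(K_t-x_t)$, and hence $y+D_t\subseteq x_t+2D_t\subseteq K_t$. By separation, at least half of $y+D_t$ has been removed. So $K_t$ loses a fixed fraction of its volume, which can happen at most $C(\nu+1)$ times. ∎

The next lemma says that the sublevel sets of $\varphi_t$ are thin in $m-1$ directions. Let $E:=\operatorname{span}\{e_1,\dots,e_{m-1}\}$.

**Lemma 3.2.** *There is $\nu_0=\nu_0(n,m,\tau)\ge1$ such that the following hold for $\nu\ge\nu_0$ and every active $t$.*

(i) *The sum $\sum_it_i$ lies in an interval of length $C\eta$ that does not depend on $t$.*

(ii) *We have $\dim E=m-1$. If $u\ge\eta$, and $y,y'\in B_\nu$ satisfy $\varphi_t(y),\varphi_t(y')\le u$ and $y-y'\in E$, then $\|y-y'\|\le Cu$.*

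(iii) *For each $i$ there is $v\in E$ with $\|v\|\le C\eta$ and $\varphi_i(t_i;x_t+v)>\eta$.*

*Proof.* Let $U'$ be the value of $U$ at the end of phase $\nu-1$, when no vector of $2\eta\mathbb Z^m$ was active. Rounding $t$ up to this lattice shows that $U'-(3m+2)\eta<\sum_it_i\le U'$. This proves (i).

Next choose $t'\in2\eta\mathbb Z^m$ with $2\eta\le t_i-t_i'\le3\eta$. Then $\sum_it'_i\le U'-2(m+1)\eta$, so $\varphi_{t'}>0$ on $B_{\nu-1}$. By (3.1), $\varphi_t\ge-3\eta/\tau$ on that ball. The minimax theorem now gives weights $\lambda_i\ge0$ with sum 1, and convex combinations $L_i$ of the affine pieces of $\varphi_i(t_i;\cdot)$, such that
$$\sum_i\lambda_iL_i\ge-3\eta/\tau\quad\text{on }B_{\nu-1}.\tag{3.3}$$

Put $\xi_i:=\nabla L_i$ and $\xi:=\sum_i\lambda_i\xi_i$. The left side of (3.3) is nonpositive at some point of $B_\nu$, so $\|\xi\|\le C\nu^22^{-\nu}$. Choose $\nu_0$ so that this is at most $\tau^2/8$ for $\nu\ge\nu_0$. We have $\|\xi_i\|\le1$, and Assumption 2 and Lemma 2.1 give $\langle\xi_l,e_i\rangle\le-\tau$ for $l\ne i$. Therefore
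$$-\tau/2\le\langle\xi,e_i\rangle\le\lambda_i-\tau(1-\lambda_i),$$
and so $\lambda_i\ge\tau/4$.

The matrix $(\lambda_l\langle\xi_l,e_i\rangle)_{l,i<m}$ has negative off-diagonal entries. Its column sums are $\langle\xi,e_i\rangle-\lambda_m\langle\xi_m,e_i\rangle\ge\tau^2/8$. By diagonal dominance, its inverse has $\ell_1$ operator norm at most $8/\tau^2$. Thus $\dim E=m-1$, and $\|v\|\le C\max_l|\langle\xi_l,v\rangle|$ for $v\in E$.

If $y\in B_\nu$ and $\varphi_t(y)\le u$, then $L_l(y)\le u$ for all $l$, and (3.3) gives $L_l(y)\ge-Cu$. This proves (ii). In particular $L_i(x_t)\ge-C\eta$. Hence (iii) holds with $v=-C'\eta e_l$, for any $l<m$ with $l\ne i$ and a sufficiently large $C'$. ∎

The following estimate is the key to the upper bound. There may be of order $\eta^{-j}$ pending vectors, but there are far fewer representatives.

**Lemma 3.3.** *For $\nu\ge\nu_0$, every round has at most $C(\nu+1)\eta^{1-\alpha}$ representatives.*

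*Proof.* Let $b$ and $H$ be given by Lemma 2.3 for the set $O$ of the round. The functions $\varphi_t$ below are those at the start of the iteration.

*Step 1: grouping at one scale.* Fix a dyadic $u\in[\eta,1]$ and put $\delta:=\eta/u$. The coordinate $t_i$ is fixed, so by Lemma 3.2(i) the representatives can be divided into at most $Cu^{-j}$ groups of $\ell_\infty$-diameter at most $u$. Take a group and a member $t^0$ of it, and put
$$K:=\{y\in B_\nu:\varphi_{t^0}(y)\le2u/\tau\},\qquad S:=K-K.$$
Let $t$ be any member of the group. By (3.1), $x_t\in K$, and $\varphi_t\le3u/\tau$ on $K$. Choose $y_0\in B_\nu$ with $\varphi_t(y_0)\le0$. By convexity, $K_t\supseteq y_0+\frac{\tau\delta}3(K-y_0)$. Combining this with the argument for (3.2) and with Lemma 3.2(ii), we obtain
$$c\delta S\subseteq D_t,\qquad B(0,cu)\subseteq S,\qquad S\cap E\subseteq B(0,Cu).\tag{3.4}$$
By John's theorem there is a positive definite $A$ such that $\mathcal E:=\{v:\langle Av,v\rangle\le1\}$ satisfies $\mathcal E\subseteq S\subseteq\sqrt n\,\mathcal E$. Denoting the restriction of a quadratic form to $E$ by a subscript, we have
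$$cu^{-2}I\preceq A_E\preceq Cu^{-2}I.\tag{3.5}$$

*Step 2: a volume inequality.* Put $G_t:=A+H(x_t)$ and
$$\Omega_t:=\{y:\langle G_t(y-x_t),y-x_t\rangle\le\gamma^2\}.$$
These ellipsoids are disjoint by the choice of the representatives. The map $\Psi(y):=Ay+\delta\nabla b(y)$ is strictly monotone, and hence injective.

Let $y\in\Omega_t$ and $v\in\mathcal E$. Since $x_t+D_t\subseteq O$, Lemma 2.3 and (3.4) give
$$\delta|\langle\nabla b(y),v\rangle|\le C\delta\|v\|_{x_t}\le C.$$
Also $|\langle A(y-x_{t^0}),v\rangle|\le\sqrt n+1$. So all the sets $\Psi(\Omega_t)$ of the group lie in one translate of $C\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. Its volume is at most $C\sqrt{\det A}$. On $\Omega_t$, the Jacobian determinant of $\Psi$ is at least $c\det(A+\delta G_t)$. Therefore
$$\sum_{t\text{ in the group}}J(A,G_t)\le C,\qquad J(A,G):=\frac{\det(A+\delta G)}{\sqrt{\det A\,\det G}}.\tag{3.6}$$

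*Step 3: restriction to $E$.* For a positive definite $P$, let $P'$ be the Schur complement of $P_E$. It is the form $z\mapsto\min_{v\in E}\langle P(z+v),z+v\rangle$ on the $d$-dimensional space $E^\perp$. We have $\det P=\det P_E\det P'$ and $(A+\delta G)'\succeq A'+\delta G'$. Simultaneous diagonalization gives $J(A',G')\ge\delta^{d/2}$. Hence
$$J(A,G)\ge\delta^{d/2}J(A_E,G_E).$$

Write the eigenvalues of $H(x_t)_E$ as $w_0^{-2}\ge\dots\ge w_j^{-2}$. They do not depend on $u$. By (3.2) and Lemma 2.3, $c\eta\le w_l\le C$. By Lemmas 3.2(iii) and 2.3(i), $w_0\le C\eta$. Using (3.5), we get
$$J(A,G_t)\ge c\,\delta^{d/2}\prod_{l=0}^j\frac{1+\delta(1+u^2/w_l^2)}{\sqrt{1+u^2/w_l^2}}\ge c\,\delta^{d/2}\prod_{l=1}^j\max\Big\{\min\Big\{1,\frac{w_l}u\Big\},\frac\eta{w_l}\Big\}.$$

*Step 4: choice of the scale.* Up to constant factors, write $w_l=\eta^{s_l}$ with $s_l\in[0,1]$. If $u$ is within a factor 2 of $\eta^\sigma$, the last inequality reads
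$$u^jJ(A,G_t)\ge c\,\eta^{\,d/2+q\sigma+\sum_{l=1}^j\min\{(s_l-\sigma)_+,\,1-s_l\}}.$$
We have $d/2+q-\theta_j=\alpha-1$. So by Lemma 2.4(ii), each representative has a dyadic scale $u$ at which $u^jJ(A,G_t)\ge c\eta^{\alpha-1}$. On the other hand, by (3.6), the sum of $u^jJ(A,G_t)$ over all representatives is at most $C$ at each of the $\nu+1$ scales. The lemma follows. ∎

**Theorem 3.4.** *Let $(n+5)/3<m\le n$. Under Assumptions 1 and 2, a deterministic method finds an $\varepsilon$-solution with at most $C\varepsilon^{-\alpha}\log^3(2/\varepsilon)$ queries, for $\varepsilon\le1$.*

*Proof.* The phases with $\nu<\nu_0$ cost $O(1)$ queries. In a later phase there are $O(1/\eta)$ relevant pairs $(i,s)$. By Lemmas 3.1 and 3.3, such a phase costs $O((\nu+1)^3\eta^{-\alpha})$ queries. Summing over the phases gives the stated bound, and $\hat x$ is an $\varepsilon$-solution by Lemma 3.1.

It remains to find $o$. Run Algorithm 2 from every point $o$ of a fixed finite $\tau/16$-net of $X$ with $B(o,\tau/8)\subseteq X$. Stop a run if it exceeds the above budget, and return the best output. One of these points is within $\tau/16$ of $x^*$. The vectors $e_i$ are not used by the method. ∎

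## 4 Lower complexity bounds

### 4.1 Hiding a better point

We write points of $\mathbb R^n$ as $(x_0,y)$ with $y\in\mathbb R^{n-1}$. Let $0<\eta\le\frac18$. An *$\eta$-configuration* consists of quasi-convex functions $h_1,\dots,h_j$ of $y$, a finite family of affine functions $\{A_a\}_{a\in\mathcal A}$ of $y$, and points $y_a$ with $\|y_a\|\le\frac14$. All the functions are $L$-Lipschitz, and with $\phi:=\max_aA_a$ we require:

(C1) $\phi+\sum_lh_l\ge0$ everywhere, with equality at every $y_a$;

(C2) $A_a(y_a)\ge A_b(y_a)+\eta$ whenever $b\ne a$.

**Lemma 4.1.** *Suppose an $\eta$-configuration exists and $m\varepsilon<\eta/(2L+2)$. Then the randomized complexity for $m=j+2$ components is at least $|\mathcal A|/(48\eta)-1$.*

*Proof.* The *base instance* has the components
$$h_1(y),\ \dots,\ h_j(y),\qquad-x_0,\qquad x_0+\phi(y).$$
Its sum is nonnegative. Order $\mathcal A$, and let $a(y)$ be the first index attaining $\phi(y)$. For the last component, the oracle returns the normalization of $(1,\nabla A_{a(y)})$. For the other components, fix any admissible answers.

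Take $a\in\mathcal A$ and $v=\phi(y_a)+4k\eta$, where $k$ is an integer with $0\le k\le1/(32\eta)$. Put
$$\phi_a:=\max\Big\{A_a-\eta,\ \max_{b\ne a}A_b\Big\},\qquad\chi(s):=\Big(1-\frac{|s-v|}{2\eta}\Big)_+.$$
The instance $(a,v)$ is obtained by replacing the last component by the root $s$ of
$$s=x_0+(1-\chi(s))\phi(y)+\chi(s)\phi_a(y).\tag{4.1}$$
Since $0\le\phi-\phi_a\le\eta$, Lemma 2.2 applies, and the component is lowered by at most $\eta$. By (C2), at the point $((4k+1)\eta,y_a)\in B(0,\frac12)$ the root is $v$, so the component is lowered by exactly $\eta$ there. By (C1), this point is a minimizer, and the optimal value is $-\eta$.

The sets
$$Z_{a,v}:=\{(x_0,y):a(y)=a,\ |x_0+\phi(y)-v|<2\eta\}$$
are pairwise disjoint, and there are at least $|\mathcal A|/(32\eta)$ of them. Outside $Z_{a,v}$, either $\chi(x_0+\phi(y))=0$, or $A_{a(y)}$ supports both $\phi$ and $\phi_a$ at $y$. In both cases Lemma 2.2 shows that the base answer is admissible for the instance $(a,v)$, and we let its oracle return that answer.

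Fix the random choices of a method that makes at most $T$ queries, and run it on the base instance. Its queries and its output meet at most $T+1$ of the sets $Z_{a,v}$. On each remaining instance the run is identical, and the error is at least $\eta$. Dividing all components by $2L+2$ makes them 1-Lipschitz. Averaging over the instances gives $T+1\ge\frac23|\mathcal A|/(32\eta)$. ∎

In what follows, $Q_\zeta(z):=2\zeta z-\zeta^2=z^2-(z-\zeta)^2$ denotes the tangent to $z^2$ at $\zeta$.

**Theorem 4.1.** *Let $m\ge n+1$. There is $c=c(n)>0$ such that, for $\varepsilon\le c$, the randomized complexity is at least $c\varepsilon^{-(n+1)/2}$ and the deterministic complexity is at least $c\,m\varepsilon^{-(n+1)/2}$.*

*Proof.* Let $Y:=\sqrt\eta\,\mathbb Z\cap[0,\frac1{4n}]$ and $\mathcal A:=Y^{n-1}$. For $y=(x_1,\dots,x_{n-1})$, put
$$h_l(y):=-\max_{\zeta\in Y}Q_\zeta(x_l),\qquad A_a(y):=\sum_lQ_{a_l}(x_l),\qquad y_a:=a.$$
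Each $h_l$ is a monotone function of one coordinate, and so is quasi-convex. Moreover $\phi+\sum_lh_l\equiv0$ and $A_a(y_a)-A_b(y_a)=\|a-b\|^2$. This is an $\eta$-configuration with $L=1$ for $n+1$ components. It yields $R\ge c\eta^{-(n+1)/2}$ sets $Z_{a,v}$.

Take $m':=\lfloor m/(n+1)\rfloor$ copies of each component, complete the list by zero functions, and let $\eta:=17(n+1)\varepsilon$. Modifying all copies of the last component gives the randomized bound, as in Lemma 4.1.

Now suppose a deterministic method makes fewer than $m'(R-1)/2$ queries on the base instance. Then some $Z_{a,v}$ misses its output and contains fewer than $m'/2$ queries. Modify only those copies of the last component that were not queried in this set. The run is unchanged, and after scaling its error is at least $m'\eta/8>m\varepsilon$. ∎

### 4.2 A construction with fewer components

When $m\le n$, there are too few functions $h_l$ to assign one to each coordinate. We therefore write $y=(x,z)\in\mathbb R^j\times\mathbb R^d$ and expand the level of each $h_l$ in digits. Some digits are recorded in the position $z$, and others in the slope of $\phi$ along $x_l$.

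**Theorem 4.2.** *There is $\tau_0=\tau_0(m)>0$ with the following property. Let $2\le m\le n+1$ and $\rho>0$. For all sufficiently small $\varepsilon$, the randomized complexity under Assumptions 1 and 2 with $\tau\le\tau_0$ is at least $\varepsilon^{-\alpha+\rho}$.*

*Proof.* Fix a large integer $N$, put $\omega:=1/(16n(N+1))$, and let the integer $M$ tend to infinity. Constants in this proof may depend on $n$ and $N$, but not on $M$.

*Step 1: allocation of digits.* Consider an array with rows $l=1,\dots,j$ and positions $i=1,\dots,2N$. Positions $2h-1$ and $2h$ form *stage* $h$.

Suppose first that $q>0$, and put $s_l:=1-r_l$. In row $l$ and stage $h$, declare
$$\mathbf 1\{s_{l-\lfloor q\rfloor}<h/N\le s_l\}+\mathbf 1\{s_{l-\lceil q\rceil}<h/N\le s_l\}$$
of the two positions to be *slope positions*. Since $(s_l)$ is nondecreasing, a stage has at most $\lfloor q\rfloor+\lceil q\rceil=2j-d$ slope positions in all. In each stage, choose $d$ other positions, call them *address positions*, and label them $k=1,\dots,d$.

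By Lemma 2.4(i), the number of slope positions in row $l$ differs from $2Nr_l$ by at most 2. Let $\pi_l(i)$ be the number of them up to and including position $i$. A slope position has $i\le2Ns_l$, and therefore
$$i+\pi_l(i)\le2N+2.\tag{4.2}$$

If $q\le0$, replace $d$ by $2j$ and ignore the surplus coordinates. Make all positions address positions, and put $r_l:=0$. Then (2.3) remains true.

Let $\mathcal A$ be the set of integer arrays with $0\le a_{l,i}\le\omega(M-1)$ at slope and address positions, and $a_{l,i}=0$ elsewhere. By (2.3),
$$|\mathcal A|\ge cM^{2N(\alpha-1)-2j}.\tag{4.3}$$

*Step 2: slopes.* Put $P_{l,i}:=M^{-\pi_l(i)}$ at slope positions, and $P_{l,i}:=0$ elsewhere. Row $l$ of $a$ defines a polygonal path in the $(t,p)$-plane. It starts at the origin and has the successive steps $a_{l,i}(M^{-i},P_{l,i})$. Let $(t_l,p_l)\in[0,\omega]^2$ be its endpoint, and let $W_l:=\int p\,dt$ along it. After step $i$, the path moves by at most $\omega M^{-i}$ in $t$ and at most $\omega M^{-\pi_l(i)}$ in $p$.

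We use primes for the data of a second array $b$. Suppose the $l$th rows first differ at position $i$, by an amount of absolute value $\Delta\ge1$. Then
$$|t_l-t_l'|\ge\tfrac12\Delta M^{-i},\qquad|W_l-W_l'|\le|t_l-t_l'|.\tag{4.4}$$
Put $\mathcal D_l:=W_l-W_l'-p_l'(t_l-t_l')$. This is the integral of $(p-p_l')\,dt$ taken backwards along the tail of the second path, across the difference at step $i$, and forwards along the tail of the first path. Estimating these three parts gives
$$\big|\mathcal D_l-\tfrac12\Delta^2P_{l,i}M^{-i}\big|\le4\omega\Delta M^{-i-\pi_l(i)}.$$
With (4.2), this yields
$$\mathcal D_l\ge\tfrac14M^{-2N-2}\ \text{ at a slope position},\qquad|\mathcal D_l|\le M^{1-i}\ \text{ at an address position}.\tag{4.5}$$

Let $T_l$ be the set of possible values of $t_l$. By (4.4), $t_l$ determines row $l$, and $W_l$ is a 1-Lipschitz function on $T_l$. Functions on $T_l$ will be extended to $\mathbb R$ by linear interpolation, and by constants beyond the extreme points.

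*Step 3: addresses.* Let $\delta_{k,h}$ be $M^{-h}$ times the digit at address position $k$ of stage $h$. Put $\zeta_{k,h}:=\sum_{g\le h}\delta_{k,g}$ and $z(a):=(\zeta_{k,N})_{k\le d}$. With $K_h:=N-h+1$, consider the affine functions of one variable
$$\beta_{h,\delta,\zeta}(z):=Q_\zeta(z)-K_h\big(Q_{\zeta+\delta}(z)-Q_\zeta(z)\big)=z^2-(z-\zeta+K_h\delta)^2+K_h(K_h+1)\delta^2.$$
For $0\le\delta\le\omega M^{1-h}$, their maximum over $\zeta\in M^{1-h}\mathbb Z$ is convex and differs from $z^2$ by at most $M^{2-2h}$. Let $B_{h,\delta}$ be the largest 1-Lipschitz minorant of this maximum, that is, its infimal convolution with $|\cdot|$. It is convex, and $|B_{h,\delta}-B_{h,\delta'}|\le2M^{2-2h}$.

Summing over the address positions $(k,h)$ that lie in row $l$, define
$$B_l(t_l;z):=\sum_{(k,h)}B_{h,\delta_{k,h}}(z_k),\qquad\beta_l^a(z):=\sum_{(k,h)}\beta_{h,\delta_{k,h},\zeta_{k,h-1}}(z_k).$$
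The first function depends on $a$ only through row $l$. By (4.4), it is $CM^2$-Lipschitz in $t_l$. We extend it to all real values of that argument. It is convex and $C$-Lipschitz in $z$.

We need three properties. First,
$$\beta_l^a\le B_l(t_l;\cdot),\quad\text{with equality at }z(a).\tag{4.6}$$
Indeed, each summand of $\beta_l^a$ has slope at most 1 in absolute value. Also $\zeta_{k,h-1}$ is the point of $M^{1-h}\mathbb Z$ nearest to $z_k(a)+K_h\delta_{k,h}$, because their distance is at most $(N+1)\omega M^{1-h}$.

Second, for fixed $k$, the sum of $\beta_{h,\delta_{k,h},\zeta_{k,h-1}}$ over $h$ telescopes to $-Q_{\zeta_{k,N}}$. Thus
$$\sum_l\beta_l^a(z)=\|z-z(a)\|^2-\|z\|^2.\tag{4.7}$$

Third, put $\Delta_l:=\beta_l^b(z(a))-\beta_l^a(z(a))$. Then
$$\sum_l\Delta_l=\|z(a)-z(b)\|^2,\qquad|\Delta_l|\le C\|z(a)-z(b)\|^2.\tag{4.8}$$
The identity follows from (4.7). For the inequality, suppose the digits of coordinate $k$ first differ at stage $h$. Then $|z_k(a)-z_k(b)|\ge\frac12M^{-h}$. For $g<h$ we have $\zeta_{k,g}=\zeta'_{k,g}$. For $g\ge h$, both numbers lie within $2|z_k(a)-z_k(b)|$ of $z_k(a)$. So the corresponding tangents differ at $z_k(a)$ by at most $4|z_k(a)-z_k(b)|^2$.

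*Step 4: the configuration.* Put $\mu:=M^{-3}$ and $\kappa:=M^{-6}$. Let $\sigma_l(x,z)$ be the root of $s=x_l+\mu B_l(s;z)$, and define
$$g_l(s):=s-\kappa W_l(s)+M^{-1/2}\operatorname{dist}(s,T_l),\qquad h_l:=g_l\circ\sigma_l,$$
$$A_a(x,z):=-\sum_l\Big[g_l(t_l)+(1-\kappa p_l)\big(x_l+\mu\beta_l^a(z)-t_l\big)\Big].$$
Let $y_a$ be the point with $z=z(a)$ and $x_l=t_l-\mu\beta_l^a(z(a))$.

The function $\mu B_l$ is $O(1/M)$-Lipschitz in both arguments, and $g_l$ is increasing for large $M$. By Lemma 2.2, $h_l$ is quasi-convex. Moreover,
$$h_l-x_l\ \text{ and }\ A_a+\textstyle\sum_lx_l\ \text{ are }O(M^{-1/2})\text{-Lipschitz}.\tag{4.9}$$
So for large $M$ we may take $L=m$, and $\|y_a\|\le\frac14$.

We verify (C2). Direct substitution gives
$$A_a(y_a)-A_b(y_a)=\kappa\sum_l\mathcal D_l+\mu\sum_l(1-\kappa p_l')\Delta_l,$$
where $\mathcal D_l=0$ for equal rows. By (4.8), the second term is at least $(1-C\kappa)\mu\|z(a)-z(b)\|^2$. Suppose row $l$ first differs at an address position of stage $h$. Then $\|z(a)-z(b)\|\ge\frac12M^{-h}$, and (4.5) gives
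$$\kappa|\mathcal D_l|\le\frac{4\mu}M\|z(a)-z(b)\|^2.$$
Consequently, for large $M$,
$$A_a(y_a)-A_b(y_a)\ge\frac\mu2\|z(a)-z(b)\|^2+\frac\kappa4M^{-2N-2}\cdot\#\{\text{rows first differing at a slope position}\}.$$
If $a\ne b$, then either $\|z(a)-z(b)\|\ge M^{-N}$ or this count is positive. So (C2) holds with
$$\eta:=\tfrac14M^{-2N-8}.$$

We verify (C1). Given $(x,z)$, choose for each $l$ a point $t_l\in T_l$ nearest to $s:=\sigma_l(x,z)$. These choices determine an array $a$. By (4.6),
$$x_l+\mu\beta_l^a(z)-t_l\le s-t_l+\frac CM|s-t_l|.$$
Hence the $l$th bracket in $A_a$ is at most $g_l(t_l)+s-t_l+\frac CM|s-t_l|$. On the other hand,
$$h_l(x,z)=g_l(s)\ge g_l(t_l)+s-t_l+(M^{-1/2}-\kappa)|s-t_l|.$$
For large $M$ it follows that $A_a+\sum_lh_l\ge0$ at $(x,z)$. At $y_a$, (4.6) gives $\sigma_l=t_l$, and (C2) gives $\phi=A_a$. So equality holds there.

*Step 5: Assumption 2.* Any $m-1$ of the linear forms
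$$x_1,\ \dots,\ x_j,\qquad-x_0,\qquad x_0-\textstyle\sum_lx_l$$
are independent. For each $i$, choose a direction along which all but the $i$th decrease at rate 1. Its norm is bounded in terms of $m$ alone. By (4.9), for large $M$ the corresponding $h_l$ decrease along it at rate at least $\frac12$. For $i\ne m$, so does the right side of (4.1) for each fixed $s$, and its root then decreases at rate at least $\frac13$. Each instance $(a,v)$ has a minimizer in $B(0,\frac12)$. After scaling, these instances therefore satisfy Assumption 2 with a constant $\tau_0(m)$.

Finally, given a small $\varepsilon$, take the largest $M$ with $\eta>m(2m+2)\varepsilon$. Lemma 4.1 and (4.3) give the lower bound
$$cM^{2N\alpha-2j}\ge c\,\varepsilon^{-(2N\alpha-2j)/(2N+8)}.$$
The last exponent tends to $\alpha$ as $N\to\infty$. This proves Theorem 4.2, and with it Theorem 3.1. ∎

## 5 Application to feasibility and sum of ratios problems

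Consider a system of inequalities $h_i(x)\le0$, $i=1,\dots,m$, on $X$, where each $h_i$ is quasi-convex and 1-Lipschitz. The consistent case is covered by [8]. For an inconsistent system, one minimizes the total violation, which is (1.1) with $f_i=\max\{h_i,0\}$. An oracle for $h_i$ provides one for $f_i$. Conversely, the components of our hard instances become positive on $X$ after a common constant is added. Theorem 3.1 therefore holds for the least total violation problem as well.

For the sum of ratios problem, let $f_i=-p_i/c_i$, where $p_i$ is nonnegative and concave, and $c_i\ge c_0>0$ is convex. Let $p_i'(x)$ and $c_i'(x)$ be a supergradient and a subgradient, and put $u:=-p_i'(x)-f_i(x)c_i'(x)$. Then
$$f_i(y)\ge f_i(x)-\langle u,x-y\rangle_+/c_0\qquad\text{for }x,y\in X.$$
If the vectors $u$ are uniformly bounded on $X$, this gives (2.1) after scaling. The proof of Theorem 3.2 uses only that inequality and the boundedness of $X$. Hence Algorithm 1 finds a global $\varepsilon$-solution in $O(\varepsilon^{-(n+1)/2})$ passes over the ratios, for $n\ge2$ and any compact $X$. The number of passes does not depend on $m$, and no common maximizer is required. Our lower bounds are not claimed for this subclass, where numerators and denominators can be evaluated separately.

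## References

[1] A. Abdelkader and D. M. Mount, Economical Delone sets for approximating convex bodies, *Proc. SWAT*, 2018.

[2] S. Arya, G. D. da Fonseca and D. M. Mount, Optimal approximate polytope membership, *Proc. SODA*, 2017.

[3] E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* 16 (1975).

[4] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974).

[5] R. W. Freund and F. Jarre, Solving the sum-of-ratios problem by an interior-point method, *J. Global Optim.* 19 (2001).

[6] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* 10 (1960).

[7] Y. Hu, J. Li and C. K. W. Yu, Convergence rates of subgradient methods for quasi-convex optimization problems, arXiv:1910.10879.

[8] Y. Hu, C. K. W. Yu and X. Yang, Incremental subgradient methods for minimizing the sum of quasi-convex functions, arXiv:1710.06073.

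[9] J. E. Kelley, The cutting-plane method for solving convex programs, *J. SIAM* 8 (1960).

[10] K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.* 90 (2001).

[11] I. V. Konnov, On convergence properties of a subgradient method, *Optim. Methods Softw.* 18 (2003).

[12] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[13] S. Mittal and A. S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.* 141 (2013).

[14] A. Nedić and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, *SIAM J. Optim.* 12 (2001).

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

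[17] C. H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, *Proc. FOCS*, 2000.

[18] M. L. Pinedo, *Scheduling: Theory, Algorithms, and Systems*, 5th ed., Springer, 2016.

[19] S. A. Piyavskii, An algorithm for finding the absolute extremum of a function, *USSR Comput. Math. Math. Phys.* 12 (1972).

[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014 (for the facts on centroids, sections and John ellipsoids used in section 3.2).

[21] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in *Dynamical Systems*, Academic Press, 1973.

[22] T. N. Thang, V. K. Solanki, T. A. Dao, N. T. N. Anh and H. V. Pham, A monotonic optimization approach for solving strictly quasiconvex multiobjective programming problems, arXiv:2003.07549.

[23] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935).

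[24] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003.
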